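# The Cost of Learning Matrix Functions over Black-Box Rings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bshouty, Tamon and Wilson proved that matrix functions over a commutative Artinian ring are exactly learnable with polynomially many queries. The running time of their algorithm depends on a procedure for solving linear systems over the ring. We determine the cost of learning when the ring is given only by a black box for its arithmetic. For a finite commutative ring $R$, let $\sigma(R)$ be the largest size of the socle of a local factor of $R$ that is not a field, or 1 if there is no such factor. We prove the following.

1. Given random ring elements and the factorization of $|R|$, one algorithm learns matrix functions over every such $R$ in time $\sqrt{\sigma(R)}$ times a polynomial.
2. This is optimal for every $R$, up to a polynomial factor. Any black-box learner for functions of $n$ Boolean variables and width at most $\log|R|$ has cost $\Omega(\min\{2^n,\sqrt{\sigma(R)/n}\})$, where the cost includes evaluating its hypotheses.
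3. Matching bounds, with a second invariant of $R$, hold when the learner may also ask whether a linear system is solvable.
4. Under the decisional Diffie–Hellman assumption, $\mathbb Z_{p^2}$ has an explicit encoding with polynomial time arithmetic in which functions of width one are not learnable in polynomial time, although $O(n)$ queries suffice.

**Keywords:** Exact learning; Matrix functions; Black-box rings; Socle; Lower bounds.

## 1 Introduction

Automata with weights in a field can be learned from equivalence and substitution queries [BV96, BBBKV00]. The algorithms make polynomially many queries and polynomially many field operations. They are therefore efficient in any representation of a finite field that has efficient arithmetic.

Bshouty, Tamon and Wilson [BTW98] carried the query bound over to rings. Let $X$ be a finite subset of a commutative Artinian ring $R$. A *matrix function of width $m$* is a function $f:X^n\to R$ of the form

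$$f(x)=A_1(x_1)A_2(x_2)\cdots A_n(x_n),$$

where $A_i(x_i)$ is an $m_i\times m_{i+1}$ matrix over $R$, all $m_i\le m$, and $m_1=m_{n+1}=1$. Their algorithm makes a number of queries polynomial in $n$, $m$, $|X|$ and the length $l(R)$ of the ring. As they point out, it runs in polynomial time provided that linear dependencies over $R$ can be found in polynomial time.

We ask whether this proviso can be removed, as it can over fields. A lower bound for linear systems would not settle the question, since a different learner might never solve one. We answer it for each finite commutative ring, in the model where the learner reaches the ring only through its operations.

The answer depends on the *socle*, the set of elements of a local ring that are annihilated by its maximal ideal. With $\sigma(R)$ as in the abstract, our results are as follows.

- The cost of learning over $R$ is $\sqrt{\sigma(R)}$, up to polynomial factors (Corollary 6.1 and Theorem 7.2). The upper bound is achieved by a single algorithm that can sample the ring and is told only the factorization of $|R|$. The lower bound holds even for learners designed for $R$, and with arbitrary programs as hypotheses.
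- Suppose the learner can also test whether a vector depends on other vectors, without being given the coefficients. Then the cost is a second invariant $\tau(R)$, again up to polynomial factors. Over $\mathbb Z_{p^2}$ it is still $\sqrt p$.
- There are rings of characteristic two and length $O(n^2)$ over which width one already costs $\Omega(2^n/\sqrt n)$. This is nearly the cost of querying every input (Corollary 8.3).
- The obstacle persists outside the black-box model. Under the decisional Diffie–Hellman assumption it occurs in an explicit encoding of $\mathbb Z_{p^2}$ (Theorem 8.1).

These lower bounds do not apply to $\mathbb Z_N$ written in binary, where linear systems are easy. They show that an efficient learner for all the rings $\mathbb Z_N$ has to use more of the representation than its arithmetic.

The socle appears in both bounds for related reasons. The product of two socle elements is zero. So if the target takes its values in the socle, the learner can only combine those values linearly, and we can arrange that no linear combination it finds predicts a new value. In the other direction, any list of elements, not all zero, can be multiplied into the socle without being annihilated. This reduces linear algebra over the whole ring to a short sequence of searches in the socle.

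Section 2 defines the model and Section 3 reviews earlier work. Section 4 collects the algebra. Sections 5 and 6 prove the lower bounds, and Section 7 gives the algorithm. Section 8 contains the applications.

## 2 The Learning Model

We use exact learning [A88] with the two queries of [BTW98]. A *substitution query* on $x\in X^n$ returns $f(x)$. An *equivalence query* on a hypothesis $h$ returns YES if $h$ computes $f$. Otherwise it returns a point, chosen by the teacher, at which the two differ.

Let $R$ be finite and put $L=\lceil\log_2|R|\rceil$. An *encoding* assigns to the elements of $R$ distinct strings, called *labels*, whose length is bounded by a fixed polynomial in $L$. The learner receives ring elements as labels. A *black box* supplies the labels of 0, of 1 and of uniformly random elements, and it computes sums, differences and products. We also consider learners with one more operation.

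**Definition 1** *A dependence test takes the labels of $C\in R^{k\times t}$ and $b\in R^k$ and reports whether $Cy=b$ has a solution $y\in R^t$.*

In the upper bounds we count all bit operations, and the hypotheses are the decision programs of [BTW98].

In the lower bounds the learner has more freedom. It may depend arbitrarily on $R$, though not on the encoding. It may also ask the black box for the label of any specified element of $R$, and for the inverse of an element (or the answer that there is none). A hypothesis may be any deterministic program that uses the same operations, other than sampling, and outputs a label.

The *cost* of a run is counted as follows.

- A call to the black box or a substitution query costs 1.
- A dependence test costs $k(t+1)$, the number of labels submitted.
- An equivalence query costs 1 plus the worst-case cost of evaluating its hypothesis once. The final hypothesis is charged in the same way.

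All other computation is free. Some charge for hypotheses is necessary, since the learner could otherwise move all its work into them. For a decision program the charge is polynomial in its size.

A learner *learns a class at cost $T$* if, for every encoding, every target in the class and every teacher, with probability at least $1/2$ it outputs a correct hypothesis at cost at most $T$.

## 3 A Review of Related Work

We use the following result as a subroutine.

**Fact 3.1** ([BTW98, Section 6]) *Let $R$ be a commutative Artinian ring with identity and let $l=l(R)$. A deterministic algorithm learns every matrix function of width $m$ with $O(|X|l^4m^3n)$ equivalence queries and $O(|X|^2l^5m^4n)$ substitution queries. Its other work consists of polynomially many ring operations and elementary steps, and of solving polynomially many linear systems of polynomial size over $R$. All these polynomials are in $n$, $m$, $|X|$ and $l$.*

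Later algorithms over rings also rest on linear algebra. Van Heerdt, Kupke, Rot and Silva [HKRS20] treat principal ideal domains and assume a solver for linear systems. They show that such a solver is needed to close the tables of their algorithm. Efficient algorithms for the integers and for number rings, in explicit representations, appear in [BCSW24, AGPS25]. Daviaud and Johnson [DJ23] study the limits of table-based learning over semirings. Our lower bound makes no assumption on the learner's strategy.

Arvind, Das and Mukhopadhyay [ADM06] and Wocjan, Jordan, Ahmadi and Brennan [WJAB09] give polynomial time quantum algorithms for black-box rings. The second paper includes linear equations, and observes that its problems seem classically hard. We know of no earlier determination of the classical cost for each ring, either for learning or for linear systems.

Our hard targets come from cryptography. Naor and Reingold [NR04] showed that a product of secret scalars, placed in the exponent of a cyclic group, is pseudorandom under the decisional Diffie–Hellman assumption. Versions with matrices and with general polynomials appear in [LW09, ABP15]. That pseudorandom functions obstruct learning was noted by Valiant [V84]. We place the Naor–Reingold product in the socle of a ring and analyze it by the method of formal simulation of Nechaev [N94] and Shoup [S97]. The simulation here must also handle ring multiplication, equivalence queries and dependence tests over an arbitrary ring.

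Our algorithm uses the baby-step giant-step search of Shanks [S71] and follows the pattern of Pohlig and Hellman [PH78]. For an Abelian $p$-group, this approach searches among the elements of order dividing $p$ [T99, S11]. Applied to the additive group of a ring of characteristic two, it costs about $\sqrt{|R|}$. We use ring multiplication to confine the search to the socle, which may have only two elements.

## 4 Algebraic Definitions

All rings are commutative with identity $1\ne0$. An Artinian ring is a finite product of local rings, one for each maximal ideal. In each factor the maximal ideal is nilpotent and every element outside it is a unit. If $R$ is finite, then $l(R)\le L$, there are at most $L$ factors, and the $L$th power of the maximal ideal of each factor is zero.

**Definition 2** *For a maximal ideal $\mathfrak m$ of an Artinian ring $R$, let*

$$S_{\mathfrak m}=\{z\in\mathfrak m:\ \mathfrak m z=0\}.$$

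*For finite $R$, let*

$$\sigma(R)=\max_{\mathfrak m}|S_{\mathfrak m}|,\qquad \tau(R)=\max_{\mathfrak m}\ \min\left\{|R/\mathfrak m|,\ \sqrt{|S_{\mathfrak m}|}\right\}.$$

The ideal $S_{\mathfrak m}$ is zero if the factor belonging to $\mathfrak m$ is a field. Otherwise it is the socle of that factor and is nonzero. It is a vector space over $R/\mathfrak m$ of dimension at most $l(R)$. Since $S_{\mathfrak m}\subseteq\mathfrak m$, we have $S_{\mathfrak m}^2=0$.

For example, $\sigma(\mathbb Z_N)$ is the largest prime whose square divides $N$, or 1 if $N$ is squarefree, and $\tau(\mathbb Z_N)=\sqrt{\sigma(\mathbb Z_N)}$. For another example let $s=2^k-1$, and compare

$$\mathbb F_2[u_1,\dots,u_s]/(u_1,\dots,u_s)^2\quad\text{with}\quad\mathbb F_2[u_1,\dots,u_k]/(u_1^2,\dots,u_k^2).$$

These rings have the same additive group, the same length and the same residue field. The first has $\sigma=2^s$ and the second has $\sigma=2$.

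**Fact 4.1** ([S80, Z79]) *A nonzero polynomial of total degree at most $D$ over a field vanishes with probability at most $D/|U|$ when its arguments are drawn independently and uniformly from a finite subset $U$ of the field.*

## 5 Hard Matrix Functions and Formal Elements

In this section and the next, $R$ is finite and $\mathfrak m$ is a maximal ideal with $S_{\mathfrak m}\neq0$. We write $F=R/\mathfrak m$ and $q=|F|$, and $\bar c$ denotes the residue of $c\in R$. Fix $d$ with $1\le d\le\dim_F S_{\mathfrak m}$. Let $K$ be the extension field of $F$ of degree $d$, and fix an $F$-linear injection $\phi:K\to S_{\mathfrak m}$.

### 5.1 The Targets

For $a=(a_0,\dots,a_n)\in K^{n+1}$ and $x\in\{0,1\}^n$, define

$$f_a(x)=\phi\left(a_0a_1^{x_1}\cdots a_n^{x_n}\right).$$

**Lemma 5.1** *Each $f_a$ is a matrix function of width $d$ over $R$.*

**Proof** Choose a basis $\beta_1,\dots,\beta_d$ of $K$ over $F$. Let $\alpha$ be the row of coordinates of $a_0$, and let $M_i$ be the matrix by which multiplication by $a_i$ acts on such rows. Lift all their entries to $R$ arbitrarily. Let $v$ be the column with entries $\phi(\beta_j)$.

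Modulo $\mathfrak m$, the row $\alpha M_1^{x_1}\cdots M_n^{x_n}$ holds the coordinates of $a_0a_1^{x_1}\cdots a_n^{x_n}$. Since $\mathfrak m v=0$, we get $f_a(x)=\alpha M_1^{x_1}\cdots M_n^{x_n}v$. Absorb $\alpha$ into the first matrix and $v$ into the last. ■

### 5.2 Formal Elements

We next describe the elements a learner can compute, without reference to $a$. For $x\in\{0,1\}^n$ let $\mu_x$ be the monomial $Z_0Z_1^{x_1}\cdots Z_n^{x_n}$. Let $\mathcal P$ be the $F$-span of these $2^n$ monomials.

A *formal element* is a pair $(c,P)\in R\times\mathcal P$. The formal elements form a commutative ring $\hat R$, with componentwise addition and with product

$$(c,P)(c',P')=(cc',\ \bar cP'+\bar c'P).\tag{1}$$

For $a\in K^{n+1}$ define $e_a:\hat R\to R$ by $e_a(c,P)=c+\phi(P(a))$. In particular, $e_a(0,\mu_x)=f_a(x)$.

**Lemma 5.2** *The map $e_a$ is a ring homomorphism, and $w\in\hat R$ is a unit if and only if $e_a(w)$ is. If $w\ne w'$ and $a$ is uniform in $K^{n+1}$, then*

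$$\Pr[e_a(w)=e_a(w')]\le\frac{n+1}{q^d}.$$

**Proof** The map is additive and preserves the identity. It preserves products because $\phi(K)^2=0$ and $c\,\phi(y)=\phi(\bar cy)$. Both $(0,P)$ and $\phi(P(a))$ have square zero. Hence each of $(c,P)$ and $e_a(c,P)$ is a unit exactly when $c$ is.

Now write $w-w'=(c,P)$. If $P=0$, then $c\neq0$ and the images differ. Otherwise, equality of the images requires $-c\in\phi(K)$ and $P(a)=\phi^{-1}(-c)$. Since $P$ is nonconstant and has degree at most $n+1$, Fact 4.1 gives the bound. ■

### 5.3 Dependence Tests on Formal Elements

A linear system submitted by the learner may mix known elements from anywhere in $R$ with unknown elements of the socle. We show that its solvability is nevertheless a rank condition over $F$.

**Lemma 5.3** *For every $C\in\hat R^{k\times t}$ and $b\in\hat R^k$ there is a default answer, independent of $a$, with the following property. For uniform $a$, the dependence test on $e_a(C)$ and $e_a(b)$ gives a different answer with probability at most $2dk(n+1)/q$.*

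**Proof** Write $C=(C_0,C_1)$ and $b=(b_0,b_1)$, with first components over $R$ and second components over $\mathcal P$. For $y\in R^t$,

$$e_a(C)y-e_a(b)=(C_0y-b_0)+\phi\big(C_1(a)\bar y-b_1(a)\big).\tag{2}$$

So every solution lies in $Y=\{y: C_0y-b_0\in\phi(K)^k\}$. If $Y$ is empty, the default answer is NO and is always right.

Otherwise $Y$ is a coset of a submodule of $R^t$, because $\phi(K)$ is an ideal. Hence

$$W=\left\{\big(\bar y,\ \phi^{-1}(C_0y-b_0)\big):y\in Y\right\}$$

is a coset of an $R$-submodule of $F^t\times K^k$. In other words, it is an affine subspace over $F$. It does not depend on $a$. By (2), the system is solvable exactly when some $(u,w)\in W$ satisfies

$$w+C_1(a)u-b_1(a)=0.$$

Parametrize $W$ and expand this equation in a basis of $K$ over $F$. We obtain $dk$ linear equations over $F$. Their coefficients are polynomials of degree at most $n+1$ in the $d(n+1)$ coordinates of $a$.

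Regard these coordinates as indeterminates. Let the default answer be YES if the coefficient matrix and the augmented matrix have the same rank over the field of rational functions, and NO otherwise. Substituting values cannot increase either rank. It preserves a rank unless a fixed nonzero minor of largest order vanishes, and such a minor has degree at most $dk(n+1)$. Apply Fact 4.1 to the two minors. ■

## 6 The Lower Bound

**Theorem 6.1** *Let $R$, $q$ and $d$ be as in Section 5. For every learner and all integers $n,T\ge1$, there are an encoding, a target $f_a$ and a teacher for which the following holds. The probability that the learner outputs a correct hypothesis after fewer than $2^n$ queries, at cost at most $T$, is at most*

$$\frac{5(n+2)T^2}{q^d}$$

*if it makes no dependence tests. If it may make them, the probability is at most*

$$\frac{5(n+2)T^2}{q^d}+\frac{2d(n+1)T}{q}.$$

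The proof compares a run of the learner with a run on formal elements.

### 6.1 The Real Experiment

Choose $a\in K^{n+1}$ uniformly, and let the encoding be a uniformly random bijection from $R$ to $\{1,\dots,|R|\}$.

Call $x$ *fresh* if it has not been the subject of a substitution query and has not been returned as a counterexample. Given a hypothesis $h$, the teacher evaluates it at the lexicographically first fresh $x$, and returns $x$ if $h(x)\neq f_a(x)$. Otherwise the teacher follows any fixed truthful rule.

We treat the final hypothesis as one more equivalence query. We stop the run before it violates either limit in the theorem. A fresh point therefore exists whenever one is needed.

The bijection can be generated during the run, in a table of elements and their labels.

- When a call or a query produces an element that is not in the table, the element is entered with a uniformly random unused label. This includes the value $f_a(x)$ examined by the teacher.
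- When the learner or a hypothesis supplies a label that is not in the table, we draw uniform elements of $R$ until one is not in the table, and enter it with that label.

This gives the same distribution as choosing the bijection in advance.

### 6.2 The Formal Experiment

The formal experiment keeps a table of formal elements and their labels. It differs from the real one in the following ways.

1. A specified or randomly sampled element $c$ is replaced by $(c,0)$, and $f_a(x)$ is replaced by $(0,\mu_x)$. Arithmetic takes place in $\hat R$.
2. For a label that is not in the table, one uniform $c\in R$ is drawn. If $(c,0)$ is already in the table, the experiment aborts. Otherwise $(c,0)$ is entered.
3. Dependence tests receive the default answers of Lemma 5.3.
4. In an equivalence query, the hypothesis is run at the first fresh $x$ and its output is looked up in the table. Then $(0,\mu_x)$ is entered and $x$ is returned.

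This experiment does not involve $a$. We couple the two experiments by using the same coins for the learner, the same random samples, the same choices of unused labels, and the same first draw for each unseen label. There are three bad events.

- $B_1$: the formal experiment aborts.
- $B_2$: two distinct entries of its final table have the same image under $e_a$.
- $B_3$: one of its default answers is wrong for $a$.

### 6.3 Analysis of the Experiments

**Claim 1** *In each equivalence query of the formal experiment, the output of the hypothesis is not $(0,\mu_x)$.*

**Proof** By (1), the second component of a sum, difference, product or inverse is an $F$-linear combination of the second components of the arguments. So every entry made before $(0,\mu_x)$ involves only monomials $\mu_{x'}$ for which $x'$ is not fresh. ■

**Claim 2** *If no bad event occurs, then no hypothesis submitted in the real experiment is correct.*

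**Proof** We show by induction on the steps that the two experiments give the same answers, and that the real table is the image of the formal table under $e_a$, with the same labels.

Suppose a step produces the formal element $w$. By Lemma 5.2 the real step produces $e_a(w)$, and the two experiments agree on whether an inverse exists. If $w$ is already in the formal table, both return its label. If $w$ is new, then $e_a(w)$ is new because $B_2$ fails, and both assign the same new label.

Suppose an unseen label is supplied and $c$ is drawn. Then $(c,0)$ is new because $B_1$ fails. Hence $c$ is new because $B_2$ fails, and both experiments accept the draw. Dependence tests agree because $B_3$ fails.

Finally, in an equivalence query, Claim 1 and the failure of $B_2$ give $h(x)\ne f_a(x)$. So $h$ is incorrect, and the real teacher also returns $x$. ■

**Claim 3** *We have $\Pr[B_1\cup B_2]\le5(n+2)T^2/q^d$ and $\Pr[B_3]\le2d(n+1)T/q$.*

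**Proof** Each unit of cost accounts for at most three entries or attempted entries, so there are at most $3T$ in all. The $j$th causes an abort with probability at most $(j-1)/|R|$. Since $|R|\ge q^d$, we get $\Pr[B_1]\le\binom{3T}{2}/q^d$.

Now fix the entire formal run, which leaves $a$ uniform. Lemma 5.2 gives $\Pr[B_2]\le\binom{3T}2(n+1)/q^d$. The dependence tests have at most $T$ equations in total, so Lemma 5.3 gives the bound on $\Pr[B_3]$. ■

**Proof of Theorem 6.1** Claims 2 and 3 prove the bounds on average over $a$ and the encoding. (Without dependence tests, $B_3$ cannot occur.) So the bounds hold for some fixed $a$ and some fixed encoding. ■

**Corollary 6.1** *Let $R$ be any finite commutative ring and let $X=\{0,1\}$.*

1. *Without dependence tests, learning matrix functions of width $l(R)$ costs at least*
$$\min\left\{2^n,\ \sqrt{\frac{\sigma(R)}{10(n+2)}}\right\}.$$
2. *With dependence tests, learning matrix functions of width 2 costs at least*
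$$\min\left\{2^n,\ \frac{\tau(R)}{14(n+2)}\right\}.$$

**Proof** Both statements are trivial if $\sigma(R)=1$. Otherwise we may assume that the cost $T$ is less than $2^n$, so that fewer than $2^n$ queries are made.

For the first statement, choose $\mathfrak m$ attaining $\sigma(R)$ and take $d=\dim S_{\mathfrak m}$. Then $q^d=\sigma(R)$, and the result follows from Lemma 5.1 and Theorem 6.1.

For the second, choose $\mathfrak m$ attaining $\tau(R)$. If $\dim S_{\mathfrak m}=1$, then $\tau(R)=\sqrt q$. Taking $d=1$ gives $1/2\le7(n+2)T^2/q$, which implies the bound. If $\dim S_{\mathfrak m}\ge2$, then $\tau(R)=q$. Taking $d=2$ gives

$$\frac12\le\frac{5(n+2)T^2}{q^2}+\frac{4(n+1)T}{q},$$

which is false for $T<q/(14(n+2))$. ■

## 7 A Matching Algorithm

By Fact 3.1 it is enough to solve linear systems. We split the ring into its local factors, solve the problem inside each socle, and then reduce the general case to that one.

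### 7.1 Splitting the Ring

The splitting step adapts the idea of Cantor and Zassenhaus [CZ81].

**Lemma 7.1** *Given a black box for $R$ and the prime factorization of $|R|$, one can find the following in time $\mathrm{poly}(L,\log(1/\delta))$, with probability at least $1-\delta$: the identity element of each local factor, the size of its residue field, and additive generators for the factor and for its maximal ideal.*

**Proof** Let $\mathcal Q$ be the set of prime powers $q>1$ dividing $|R|$. It has at most $L$ members and contains the size of every residue field. The integer

$$E=|R|\prod_{q\in\mathcal Q}(q-1)$$

has $O(L^2)$ bits and is at least $L$. It is a multiple of the order of the unit group of every factor. So $b^E$ equals 1 in the factors where $b$ is a unit, and 0 in the others.

Let $\psi_q(Z)=Z^{(q-1)/2}-1$ for odd $q$, and let $\psi_q(Z)=Z+Z^2+Z^4+\dots+Z^{q/2}$ for even $q$. The fraction of elements of $\mathbb F_q$ that are roots of $\psi_q$ lies between $1/3$ and $1/2$. Consider two factors, the first with residue field $\mathbb F_q$. The components of a random $b\in R$ are independent. Hence the idempotent $c=\psi_q(b)^E$ is 1 in one of the two factors and 0 in the other with probability at least $1/3$.

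Start with the list $\{1\}$. For each $q\in\mathcal Q$ and each of $O(\log(2L/\delta))$ random elements $b$, replace every member $e$ of the list by the nonzero elements among $ec$ and $e(1-c)$. With probability at least $1-\delta/2$, every pair of factors is separated. The list then consists of the identities of the factors.

Now work in one factor, which we sample by multiplying random elements by its identity. Let $\mathfrak m$ be its maximal ideal and $\mathbb F_q$ its residue field. Membership of $z$ in $\mathfrak m$ is tested by $z^L=0$. This identifies the residue characteristic $p$ among the primes dividing $|R|$.

Draw random elements $g_1,\dots,g_\nu$. An Abelian group of order at most $2^L$ has at most $2^L$ maximal subgroups. So these elements fail to generate the factor additively with probability at most $2^{L-\nu}$. If they do generate it, then $q$ is the least power $q'>1$ of $p$ with $g_j^{q'}-g_j\in\mathfrak m$ for all $j$. This is because $z\mapsto z^{q'}-z$ is additive on the residue field.

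Finally, $b^{q^L}$ has the same residue as $b$, and depends only on that residue. Indeed, it is zero for $b\in\mathfrak m$, and the order of the group $1+\mathfrak m$ divides $q^L$. Thus the elements $z_j=g_j-g_j^{q^L}$ are independent and uniform in $\mathfrak m$. They fail to generate it with probability at most $2^{L-\nu}$. Taking $\nu=L+\lceil\log_2(4L/\delta)\rceil$ and summing over the factors completes the proof. ■

A system over $R$ can be solved in each factor separately. A factor is a field exactly when all the $z_j$ are zero, and there we use Gaussian elimination with $b^{-1}=b^{E-1}$.

From here through Claim 5, $R$ denotes a local factor that is not a field. It has maximal ideal $\mathfrak m$, socle $S$, and residue field $F$ of size $q$ and characteristic $p$. We keep the generators $g_j$ and $z_j$.

### 7.2 Linear Algebra in the Socle

Since $pS=0$, the socle is a vector space over $\mathbb F_p$.

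**Lemma 7.2** *Given $s_1,\dots,s_t\in S$, one can select an $\mathbb F_p$-basis of their span from among them, and express each $s_i$ in that basis, in time $\sqrt{|S|}\cdot\mathrm{poly}(t,\nu,L)$. With dependence tests, time $\min\{q,\sqrt{|S|}\}\cdot\mathrm{poly}(t,\nu,L)$ suffices.*

**Proof** Process the elements in order, keeping a basis $b_1,\dots,b_r$ for the span of those seen so far. Then $p^r\le|S|$. Write $\mathbb F_p^r=U+V$ with $|U|,|V|\le2p^{r/2}$ by giving half the coordinates to each set. If $r$ is odd, split the remaining coordinate as $i+j\lceil\sqrt p\rceil$ with $0\le i,j<\lceil\sqrt p\rceil$.

For the next element $s$, list the labels of $\sum_j u_jb_j$ for $u\in U$, and of $s-\sum_jv_jb_j$ for $v\in V$. Sort the two lists. A common label expresses $s$ in the basis. If there is none, then $s$ is independent of the basis and is added to it.

With dependence tests there is a second method. By exhaustive search, select from the $g_j$ a set whose residues form an $\mathbb F_p$-basis of $F$. Let $\Theta$ be the set of its $q$ combinations with coefficients in $\{0,\dots,p-1\}$. Use dependence tests to select an $F$-basis $b_1,\dots,b_r$ of the $F$-span of the $s_i$.

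The coordinate of $s_i$ on $b_j$ is the residue of the unique $\theta\in\Theta$ for which $s_i-\theta b_j$ depends on the other basis elements. Trying every $\theta$ gives explicit $\mathbb F_p$-coordinates for all the $s_i$, and Gaussian elimination over $\mathbb F_p$ finishes the task. This takes time $q\cdot\mathrm{poly}(t,\nu,L)$. We interleave the two methods and stop when either finishes. ■

### 7.3 The Procedure *Relations*

Let $N=p^L$, so that $NR=0$. Given $h_1,\dots,h_t\in R^k$, define $H:\mathbb Z_N^t\to R^k$ by $H(y)=\sum_iy_ih_i$. The procedure *Relations* finds generators of $\ker H$.

It maintains vectors $\gamma_1,\dots,\gamma_t\in\mathbb Z_N^t$, initially the unit vectors. While some $H(\gamma_i)$ is nonzero, it performs the following round.

1. Choose a coordinate $j$ such that the elements $w_i=H(\gamma_i)_j$ are not all zero.
2. Set $u=1$. While some generator $z$ of $\mathfrak m$ and some $i$ satisfy $zuw_i\neq0$, replace $u$ by $zu$.
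3. Apply Lemma 7.2 to the elements $s_i=uw_i$. This gives a basis $\{s_i:i\in I\}$ and expressions $s_i=\sum_{i'\in I}\lambda_{ii'}s_{i'}$ for $i\notin I$, with integers $0\le\lambda_{ii'}<p$.
4. For $i\notin I$, replace $\gamma_i$ by $\gamma_i-\sum_{i'\in I}\lambda_{ii'}\gamma_{i'}$. Then, for $i\in I$, replace $\gamma_i$ by $p\gamma_i$.

### 7.4 Analysis of the Algorithm

**Claim 4** *Step 2 ends after fewer than $L$ replacements. The resulting $s_i$ lie in $S$ and are not all zero.*

**Proof** Each replacement keeps some $uw_i$ nonzero. After $L$ replacements we would have $u\in\mathfrak m^L=0$, which is impossible. When the step ends, every generator of $\mathfrak m$ annihilates every $s_i$. Since $\mathfrak m\ne0$, no $s_i$ is a unit, and so each lies in $S$. ■

**Claim 5** *The procedure ends after at most $kL$ rounds, and the final $\gamma_i$ generate $\ker H$.*

**Proof** Let $\Gamma$ and $\Gamma'$ be the groups generated by the $\gamma_i$ before and after a round, and let $\chi(y)=uH(y)_j$. We show that

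$$\Gamma'=\Gamma\cap\ker\chi.$$

The new generators lie in the right side, by step 3 and because $pS=0$. Conversely, any $y\in\Gamma$ is a combination of the new generators with $i\notin I$, plus a sum $\sum_{i\in I}c_i\gamma_i$ of old generators. Then $\chi(y)=\sum_{i\in I}c_is_i$. If this is zero, then $p$ divides every $c_i$, and so $y\in\Gamma'$.

Since $\ker H\subseteq\ker\chi$, the inclusion $\ker H\subseteq\Gamma$ holds throughout. At termination we also have $\Gamma\subseteq\ker H$.

The map $w\mapsto uw_j$ vanishes on $H(\Gamma')$. By Claim 4 it does not vanish on $H(\Gamma)$. So each round at least halves the size of $H(\Gamma)$, which is initially at most $2^{kL}$. ■

We now return to an arbitrary finite ring.

**Theorem 7.1** *Let $R$ be a finite commutative ring for which the computation of Lemma 7.1 has succeeded. Then any system of $k$ linear equations in $t$ unknowns over $R$ can be solved, or found to be unsolvable, in time*

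$$\sqrt{\sigma(R)}\cdot\mathrm{poly}(k,t,L,\log(1/\delta)).$$

*With dependence tests, $\sqrt{\sigma(R)}$ may be replaced by $\tau(R)$.*

**Proof** It remains to solve $\sum_iy_iv_i=b$ in a local factor that is not a field. A solution exists exactly when $b$ is an integer combination of the vectors $g_jv_i$. Run *Relations* on $b$ together with these vectors. We need a relation in which $b$ has coefficient $-1$.

Since $N$ is a power of $p$, such a relation exists exactly when one of the generators found has a coefficient on $b$ that is prime to $p$. Scaling that generator gives the relation, and hence the solution. The time bound follows from Lemma 7.2 and Claims 4 and 5. ■

**Theorem 7.2** *There is one randomized algorithm with the following property. Given a black box for a finite commutative ring $R$ and the prime factorization of $|R|$, with probability at least $1-\delta$ it learns any matrix function of width $m$, within the query bounds of Fact 3.1 and in time*

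$$\sqrt{\sigma(R)}\cdot\mathrm{poly}(n,m,|X|,L,\log(1/\delta)).$$

*With dependence tests, $\sqrt{\sigma(R)}$ may be replaced by $\tau(R)$.*

**Proof** Apply Lemma 7.1 once. Then run the algorithm of Fact 3.1, solving its systems by Theorem 7.1. ■

Take $X=\{0,1\}$ and $n=m=L+1$. Then $2^n\ge\sigma(R)$, so the bounds of Corollary 6.1 and Theorem 7.2 differ by a factor polynomial in $\log|R|$. This holds for every finite commutative ring, both with and without dependence tests.

## 8 Applications

### 8.1 Polynomial Time Learning and Linear Systems

**Corollary 8.1** *Consider a family of finite commutative rings, each given by a black box and the factorization of its order. Matrix functions over the family are learnable in time $\mathrm{poly}(n,m,|X|,\log|R|)$ if and only if $\sigma(R)$ is bounded by a polynomial in $\log|R|$. With dependence tests, the condition is that the residue fields of the factors that are not fields have size polynomial in $\log|R|$.*

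**Proof** Use the matching bounds above. For the second statement, note that a factor that is not a field, with residue field of size $q$, contributes between $\sqrt q$ and $q$ to the maximum defining $\tau(R)$. ■

For example, the rings $\mathbb Z_{2^k}$ and the rings $\mathbb Z_N$ with $N$ squarefree satisfy both conditions. The rings $\mathbb Z_{p^2}$ satisfy neither. The rings $\mathbb F_2[u_1,\dots,u_s]/(u_1,\dots,u_s)^2$ satisfy only the second.

We also obtain the classical cost of linear algebra over each ring.

**Corollary 8.2** *There is a polynomial $P$ such that, for every finite commutative ring $R$, the randomized black-box cost of solving linear systems of size at most $P(L)$ is within a factor polynomial in $L$ of $\sqrt{\sigma(R)}$.*

**Proof** The upper bound is Theorem 7.1. For the lower bound, let $P$ bound the size of the systems in Fact 3.1 when $X=\{0,1\}$ and $n=m=L+1$. Solutions can be checked, so the error of a solver can be reduced by repetition. A solver of cost $T$ therefore gives a learner of cost $(T+1)\cdot\mathrm{poly}(L)$. Now apply Corollary 6.1. ■

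So in the black-box model no learner can improve, by more than a polynomial factor, on the algorithm of [BTW98] equipped with an optimal solver.

### 8.2 Width One in Characteristic Two

The hard targets of Corollary 6.1 have large width when the residue field is small. For suitable rings, a product of scalars is already hard.

**Corollary 8.3** *For every $n$ there is a local ring of characteristic two, with residue field $\mathbb F_2$ and length $2n^2+2n+1$, over which learning width one matrix functions on $\{0,1\}^n$ without dependence tests costs at least $2^n/\sqrt{10(n+2)}$.*

**Proof** Let $K=\mathbb F_{2^{2n}}$. Let $R$ be the subring of $K[u]/(u^{n+2})$ consisting of the elements whose constant term lies in $\mathbb F_2$. It is local of length $1+2n(n+1)$, and its socle is $u^{n+1}K$. Take $d=2n$ and $\phi(y)=u^{n+1}y$. Then

$$f_a(x)=(ua_0)(ua_1^{x_1})\cdots(ua_n^{x_n}).$$

Every factor lies in $R$, so $f_a$ has width one. Apply Theorem 6.1 with $q^d=2^{2n}$. ■

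### 8.3 Infinite Artinian Rings

Over an infinite ring we replace labels by registers. The learner and its hypotheses may load any constants, perform arithmetic, invert units, test equality and make dependence tests. Cost is counted as before.

**Corollary 8.4** *Let $R$ be an Artinian ring with a local factor that is not a field and has an infinite residue field, such as $\mathbb Q[u]/(u^2)$. Suppose a learner in the register model learns width one matrix functions on $\{0,1\}^n$ at a cost bounded by some function of $n$. Then it makes at least $2^n$ queries in the worst case.*

**Proof** Repeat Sections 5 and 6 with $d=1$ and $K=F$, drawing the $a_i$ uniformly from a finite set $U\subseteq F$. Equality tests in the formal experiment compare formal elements, and they agree with the real tests unless $B_2$ occurs. There are no unseen labels, so $B_1$ cannot occur.

By Fact 4.1, the bounds on $B_2$ and $B_3$ hold with $|U|$ in place of $q$. For fixed $n$ and $T$, they tend to zero as $|U|$ grows. ■

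Over $\mathbb Q[u]/(u^2)$, access to a solver for linear systems thus lowers the number of queries from $2^n$ to $O(n)$.

### 8.4 An Explicit Encoding of $\mathbb Z_{p^2}$

We now leave the black-box model. Suppose that, for each $n$, we can generate a group $G$ of prime order $p\ge2^n$ with a generator $g$, in which elements have unique representations and arithmetic takes time polynomial in $n$.

The *decisional Diffie–Hellman assumption* says that no probabilistic polynomial time algorithm distinguishes $(g^r,g^s,g^{rs})$ from $(g^r,g^s,g^t)$ with nonnegligible advantage, where $r,s,t$ are uniform in $\mathbb Z_p$.

**Fact 8.1** ([NR04]) *Under this assumption, let $a_0,\dots,a_n$ be uniform in $\mathbb Z_p$. Then no probabilistic polynomial time oracle algorithm distinguishes $x\mapsto g^{a_0a_1^{x_1}\cdots a_n^{x_n}}$ from a uniformly random function $\{0,1\}^n\to G$ with nonnegligible advantage.*

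Encode the element $c_0+pc_1$ of $\mathbb Z_{p^2}$, where $0\le c_0,c_1<p$, by the label $(c_0,g^{c_1})$.

**Theorem 8.1** *In this encoding, ring operations, inverses of units, random elements and labels of specified elements are computable in polynomial time. Under the decisional Diffie–Hellman assumption, no probabilistic polynomial time algorithm whose hypotheses are Boolean circuits learns width one matrix functions on $\{0,1\}^n$ in this encoding.*

**Proof** Labels of specified or random elements are computed by exponentiation. Sums and products are given by

$$(c,\alpha)+(c',\alpha')=\left((c+c')\bmod p,\ \ \alpha\alpha'g^{\lfloor(c+c')/p\rfloor}\right),$$

$$(c,\alpha)\cdot(c',\alpha')=\left(cc'\bmod p,\ \ \alpha^{c'}(\alpha')^{c}g^{\lfloor cc'/p\rfloor}\right).$$

Negation is multiplication by $-1$. The units are the elements with $c\neq0$, and a unit is inverted by raising it to the power $p(p-1)-1$.

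The function $f(x)=pa_0a_1^{x_1}\cdots a_n^{x_n}$ has width one. The label of $f(x)$ is $(0,\Phi(x))$, where $\Phi$ is the function in Fact 8.1.

Suppose a polynomial time learner exists, and let an oracle $\Phi$ be given. Run the learner up to its time bound, answering a substitution query on $x$ by $(0,\Phi(x))$. For each hypothesis $h$, including the final one, take the first fresh $x$. For large $n$ there always is one. If $h(x)=(0,\Phi(x))$, accept. Otherwise return $x$ as a counterexample. Reject if the run ends without acceptance.

If $\Phi$ is the function of Fact 8.1, we simulate the teacher of Section 6.1 up to the moment of acceptance. A correct hypothesis causes acceptance, so we accept with probability at least $1/2$. If $\Phi$ is a random function, each comparison succeeds with probability at most $1/p$, so we accept with negligible probability. This contradicts Fact 8.1. ■

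Here $l(R)=2$, $m=1$ and $|X|=2$, so the algorithm of [BTW98] learns these functions with $O(n)$ queries. In this encoding, solving even the single equation $py=b$ is a discrete logarithm problem.

## 9 Concluding Remarks

The only step of our algorithm that may take more than polynomial time is Lemma 7.2, which is an Abelian hidden subgroup problem. With quantum access to the black box, matrix functions over every finite commutative ring are therefore learnable in polynomial time from classical queries to the teacher. This also follows from [ADM06, WJAB09]. Corollary 8.1 identifies exactly the families of rings on which a classical learner can do the same.

Two questions remain open. Our bounds without dependence tests match once the width reaches the dimension of the largest socle, and we have not determined the cost for each smaller width. Also, Theorem 8.1 uses a large residue field. We do not know an explicit encoding, based on a standard assumption, that realizes the lower bound in characteristic two.
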